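\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,linesnumbered,noline]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\0{\mathbf{0}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\opt{\mathsf{opt}}
\def\kSMK{\textsf{kSMK}}
\def\LAA{\textsf{LAA}}
\def\LRL{\textsf{LRL}}
\def\DSL{\textsf{DSL}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ov}{ov}

\begin{document}
\title{Fixing Positions in Advance for Non-monotone $k$-Submodular Maximization under a Knapsack Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A solution to $k$-submodular maximization under a knapsack constraint ($\kSMK$) selects some of $n$ elements and gives each of them one of $k$ positions. The first algorithm of Ha, Pham, Tran and Hoang reads every position off the singleton values, so its positions depend neither on the costs nor on the budget. We ask how much must be lost when the positions are fixed, by any rule, before the knapsack is known.

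The singleton rule can lose a factor $n$. We prove that the optimal deterministic loss is $\Theta(\sqrt n)$ for every $k\ge2$, and we attain it in polynomial time. Randomization changes the exponent: the optimal loss is $\min\{k,n^{1/3}\}$, up to a factor $O(\log^{1/3}n)$. The cube root cannot be reached efficiently. With polynomially many queries the optimal loss is $\min\{k,\sqrt n\}$, up to a factor $O(\log^{1/2}n)$, and $2nk$ queries suffice. The upper bounds allow non-monotone objectives, while the lower bounds use monotone ones.
\end{abstract}

\begin{IEEEkeywords}
$k$-submodular maximization, knapsack constraint, universal approximation, query complexity.
\end{IEEEkeywords}

\section{Introduction}
$k$-submodular functions describe selection problems in which each chosen element also receives a role, such as the type of a sensor or the topic given to a seed user~\cite{OY}. Let $V$ be a ground set of size $n$ and let $[k]=\{1,\dots,k\}$. A \textbf{$k$-set} $\x=(X_1,\dots,X_k)$ consists of $k$ disjoint subsets of $V$. An element of $X_i$ has \textbf{position} $\x(e)=i$. The family of all $k$-sets is written $(k+1)^V$.

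\begin{definition}[$k$-submodularity~\cite{WZ}]
We call $f:(k+1)^V\to\mathbb R_+$ \textbf{$k$-submodular} if all $k$-sets $\x,\y$ satisfy
\begin{equation}\label{eq:ksub}
f(\x)+f(\y)\ge f(\x\sqcap\y)+f(\x\sqcup\y).
\end{equation}
The $i$-th part of $\x\sqcap\y$ is $X_i\cap Y_i$, and that of $\x\sqcup\y$ is $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.
\end{definition}

An instance of $\kSMK$ adds costs $c(e)>0$ and a budget $B>0$. Its value $\opt(c,B)$ is the largest $f(\x)$ over $k$-sets whose elements cost at most $B$ in total.

Ha {\em et al.}~\cite{HPTH} gave two linear-query algorithms for non-monotone $\kSMK$. The first, $\LAA$, has an unusual feature. The only position it ever considers for $e$ is the one that maximizes the singleton value $f((e,i))$. Thus it labels the ground set using $f$ alone, and it consults the knapsack only to select elements. Such a separation would be useful. One could assign a sensor type to every site once, and every later change of prices would leave an ordinary submodular problem on $n$ elements. We ask what the separation costs.

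\begin{definition}[Loss of a labeling]
A \textbf{labeling} is a map $\ell:V\to[k]$. Let $\opt_\ell(c,B)$ be the value of $\kSMK$ when each $e$ may be used only in position $\ell(e)$. The \textbf{loss} of a possibly random labeling for $f$ is the least $\alpha\ge1$ such that
\[
\E[\opt_\ell(c,B)]\ge\opt(c,B)/\alpha\quad\text{for all }c,B.
\]
\end{definition}

The distribution of $\ell$ may depend on $f$ in any way. The knapsack may depend on this distribution, but not on the outcome.

\subsection{Our contribution}
We determine the worst-case loss in three settings: up to a constant in the first, and up to a root of $\log n$ in the other two.
\begin{itemize}
\item \emph{Deterministic labelings.} A polynomial-time algorithm, $\DSL$, has loss at most $20\sqrt n$ (Theorem~\ref{thm:det}). A loss of $\sqrt n$ is unavoidable for every $k\ge2$, and the singleton rule can lose $n$ (Theorem~\ref{thm:detlow}).
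\item \emph{Random labelings.} Every $f$ has a random labeling of loss $O(\min\{k,n^{1/3}\})$ (Theorem~\ref{thm:cube}), and some $f$ forces $\Omega(\min\{k,(n/\log n)^{1/3}\})$ (Theorem~\ref{thm:cubelow}). This is our main result. For $k=o((n/\log n)^{1/3})$ the optimal loss is $(1-o(1))k$.
\item \emph{Labelings found with few queries.} A randomized algorithm, $\LRL$, has loss $O(\sqrt n)$ and makes $2nk$ queries (Theorem~\ref{thm:lin}). Every algorithm with $Q$ queries has loss $\Omega(\min\{k,\sqrt{n/\log(nQ)}\})$ (Theorem~\ref{thm:query}).
\end{itemize}
Table~\ref{tab} collects these bounds.

\begin{table*}[t]
\centering\footnotesize
\begin{tabular}{lllll}
\hline
\textbf{Labeling}&\textbf{Loss at most}&\textbf{Queries}&\textbf{Lower bound}&\textbf{The lower bound applies to}\\
\hline
Singleton rule of $\LAA$~\cite{HPTH}&$n$&$nk$&$n$&this rule\\
$\DSL$ (Alg.~\ref{alg:det})&$20\sqrt n$&polynomial&$\sqrt n$&all deterministic labelings\\
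Uniform, or $\LRL$ (Alg.~\ref{alg:lin})&$\min\{k,\,2\sqrt{2n}+4\}$&$\le2nk$&$\Omega(\min\{k,(n/\log n)^{1/2}\})$&all algorithms with $n^{O(1)}$ queries\\
Best random labeling&$\min\{k,\,256n^{1/3}\}$&unrestricted&$\Omega(\min\{k,(n/\log n)^{1/3}\})$&all random labelings\\
\hline
\end{tabular}
\caption{Worst-case loss of fixing positions in advance. All bounds are proved in this paper.}
\label{tab}
\end{table*}

\textit{Organization.} Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:pre} sets up notation and basic facts. Section~\ref{sec:alg} gives the upper bounds, Section~\ref{sec:low} the lower bounds, and Section~\ref{sec:con} the remaining questions. All proofs are in the Appendix.

\section{Related work}\label{sec:rel}
Ward and \v{Z}ivn\'y~\cite{WZ} and Iwata {\em et al.}~\cite{ITY} studied unconstrained $k$-submodular maximization. The latter showed that the ratio $1/2$ is asymptotically optimal as $k$ grows. For $\kSMK$, Wang~\cite{W} obtained $1/2$ in the monotone case, and Chen {\em et al.}~\cite{CCG} obtained $1/2$ in expectation without monotonicity. These two algorithms see the knapsack before they choose positions. We know of no earlier bound on the loss of a labeling for general $k$-submodular functions.

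Our question is one of universal approximation in the sense of Jia {\em et al.}~\cite{JLN}. In their universal set cover problem, each element commits to a covering set before the elements to be covered are revealed. The universal families of Chekuri {\em et al.}~\cite{CUV} concern a different situation, where the objective is the unknown.

Two works are closest to ours. Awerbuch {\em et al.}~\cite{AHKL} let clients choose servers without knowing which other clients are active. They proved a lower bound that is polynomial in the size of the graph, and bounds that are tight in terms of the optimal throughput. Fujii~\cite{F} considered $s$ players with correlated types, each of whom acts on its own type alone. For monotone submodular welfare he showed that the fraction of the optimum retained, called the strategy representability gap, is $\Theta(1/\sqrt s)$ in the worst case.

In both works the objective is submodular on the set of all available actions. A $k$-submodular function need only be submodular within each labeling, and this changes the answer. In Theorem~\ref{thm:cubelow}, sets of at most $s$ elements force a loss of $\Omega(s/\log s)$ when $k$ is large, so the square-root bound does not carry over. In the other direction, Theorem~\ref{thm:cube} applies to Fujii's model, with types as elements and actions as positions. It gives a gap of $\Omega(n^{-1/3})$ when there are $n$ types in total, which is stronger than his bound for $n=o(s^{3/2})$.

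We borrow several tools. Building two disjoint solutions to handle non-monotonicity follows Gupta {\em et al.}~\cite{GRST}. Lemma~\ref{lem:overlap} uses correlated rounding~\cite{KT} in its exponential-clock form~\cite{BNS}. The function in Theorem~\ref{thm:cubelow} adapts the truncated expander construction of Balcan and Harvey~\cite{BH}, with a modified overlap term that makes it consistent across labelings. Theorem~\ref{thm:query} adapts the hidden-set argument of~\cite{GHIM,SF}.

\section{Preliminaries}\label{sec:pre}
\textbf{Notations.} We write $\supp(\x)=\bigcup_iX_i$ and $|\x|=|\supp(\x)|$. The empty $k$-set is $\0$, and $(e,i)$ is the $k$-set that contains only $e$, in position $i$. The restriction of $\x$ to $T\subseteq V$ is $\x|_T$. A labeling is identified with a $k$-set of support $V$. For a vector $a\in\mathbb R^V$ we put $a(T)=\sum_{e\in T}a_e$, and for a real $b$ we put $b^+=\max\{b,0\}$.

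\textbf{The objective function.} Throughout, $k\ge2$, $f(\0)=0$, and $f$ is given by a value oracle. For $e\notin\supp(\x)$ let $\Delta_{(e,i)}f(\x)=f(\x\sqcup(e,i))-f(\x)$. Let $\sigma_e=\max_if((e,i))$. By~\cite{WZ}, $f$ is $k$-submodular exactly when it has the following two properties.
\begin{itemize}
\item \emph{Orthant submodularity:} $T\mapsto f(\ell|_T)$ is submodular for each labeling $\ell$.
\item \emph{Pairwise monotonicity:} $\Delta_{(e,i)}f(\x)+\Delta_{(e,j)}f(\x)\ge0$ whenever $i\ne j$.
\end{itemize}

\textbf{The problem definition.} For $S\subseteq V$ put
\[
F(S)=\max_{\supp(\x)\subseteq S}f(\x),\qquad F_\ell(S)=\max_{T\subseteq S}f(\ell|_T).
\]
Both functions are monotone. Both are subadditive, because a nonnegative submodular function is.

\begin{lemma}\label{lem:eq}
A random labeling has loss at most $\alpha$ if and only if $\E[F_\ell(S)]\ge F(S)/\alpha$ for every $S\subseteq V$.
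\end{lemma}

Our upper bounds therefore hold for all down-closed constraints on the support at once. We also need three basic facts.

\begin{lemma}\label{lem:basic}
(a) For each $S\subseteq V$ there are a labeling $o^S$ and a vector $a^S\in\mathbb R_+^V$ with support $P_S\subseteq S$ such that $a^S(S)=F(S)$ and $f(o^S|_T)\ge a^S(T)$ for all $T\subseteq P_S$. Consequently, for all $\ell$ and $S'$,
\begin{equation}\label{eq:agree}
F_\ell(S')\ge a^S(\{e\in S':\ell(e)=o^S(e)\}).
\end{equation}
(b) Let $\w,\w'$ have the same support and differ at each of its elements. If $\supp(\y)$ is disjoint from this support, then $f(\y)\le f(\y\sqcup\w)+f(\w')$.

\noindent(c) For distinct $e_1,\dots,e_q\in S$ and any labeling $\ell$,
\[
\sum_{j=1}^q\big(\Delta_{(e_j,\ell(e_j))}f(\ell|_{\{e_1,\dots,e_{j-1}\}})\big)^+\le F_\ell(S).
\]
\end{lemma}

\section{The algorithms}\label{sec:alg}
We begin with a fast randomized algorithm, \textbf{Linear Random Labeling} ($\LRL$). We then reach the same order of loss without randomness by \textbf{Deterministic Spread Labeling} ($\DSL$). Finally, we bound the loss of the best random labeling.

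\subsection{Linear Random Labeling}
The singleton rule serves a set $S$ well if $F(S)$ is at most about $\sqrt n$ times its best singleton value. For the other sets, $\LRL$ scatters the elements over about $\sqrt{2n}$ pieces and labels each piece greedily. It processes the elements in increasing order of $\sigma_e$. Hence, when the last element of such a set arrives, a typical piece is still worth little compared with $F(S)$.

\begin{algorithm}[h]
\KwIn{$V$, $f$, $k$.}
\KwOut{A random labeling.}
$\ell_1(e)\leftarrow\arg\max_if((e,i))$ for all $e\in V$\;
$q\leftarrow\lceil\sqrt{2n}\rceil+1$; $\x_1,\dots,\x_q\leftarrow\0$\;
\ForEach{$e\in V$ in nondecreasing order of $\sigma_e$}{
Draw $j\in[q]$ uniformly and independently\;
$\ell_2(e)\leftarrow\arg\max_i\Delta_{(e,i)}f(\x_j)$\;
$\x_j\leftarrow\x_j\sqcup(e,\ell_2(e))$\;
}
\Return $\ell_1$ with probability $\frac{2n}{2n+q^2}$, otherwise $\ell_2$
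\caption{Linear Random Labeling ($\LRL$)}\label{alg:lin}
\end{algorithm}

\begin{theorem}\label{thm:lin}
Algorithm~\ref{alg:lin} makes $2nk$ queries and has loss at most $2\sqrt{2n}+4$.
\end{theorem}

\subsection{Deterministic Spread Labeling}
A deterministic labeling must serve small and large sets with the same positions. Put $r=\sqrt{n/6}$. For $\theta>0$, call $\x$ \textbf{$\theta$-spread} if $f((e,\x(e)))\ge\theta$ for all $e\in\supp(\x)$, and
\begin{equation}\label{eq:spread}
f(\x|_A)\ge\frac{\theta r}{\max\{r,|\x|\}}\,|A|\quad\text{for all }A\subseteq\supp(\x).
\end{equation}
The rate required in~\eqref{eq:spread} falls as $\x$ grows. This lets us charge each large piece in proportion to its size, so the number of thresholds does not enter the loss. Testing~\eqref{eq:spread} is one submodular minimization, which takes strongly polynomial time~\cite{Sch}.

\begin{algorithm}[h]
\KwIn{$V$, $f$, $k$.}
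\KwOut{A labeling $\ell$.}
$W\leftarrow\{e:\sigma_e>0\}$; $\ell(e)\leftarrow1$ for $e\notin W$; $\theta\leftarrow\infty$\;
\While{$W\ne\emptyset$}{
$\theta\leftarrow\min\{\theta/2,\max_{e\in W}\sigma_e\}$\;
\For{$j=1,2$}{
$\x\leftarrow\0$\;
\While{$\x\sqcup(e,i)$ is $\theta$-spread for some $e\in W$, $i\in[k]$}{
$\x\leftarrow\x\sqcup(e,i)$; $\ell(e)\leftarrow i$; $W\leftarrow W\setminus\{e\}$\;
}}}
\Return $\ell$
\caption{Deterministic Spread Labeling ($\DSL$)}\label{alg:det}
\end{algorithm}

A \emph{phase} is one iteration of the outer loop. Its two \emph{pieces} are the two $k$-sets that it builds.

\begin{lemma}\label{lem:phase}
After a phase with threshold $\theta$, every $T\subseteq W$ satisfies $F(T)\le2\theta(|T|+r)$.
\end{lemma}

\begin{theorem}\label{thm:det}
Algorithm~\ref{alg:det} performs $O(n^2k)$ submodular minimizations and has loss at most $8\sqrt{6n}<20\sqrt n$.
\end{theorem}

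\subsection{The best random labeling}
Assume $f\not\equiv0$. By Lemma~\ref{lem:eq}, the best random labeling solves a finite zero-sum game. One player picks $\ell$, the other picks $S$ with $F(S)>0$, and the payoff is $F_\ell(S)/F(S)$. Write a mixed strategy of the second player as $(\nu_SF(S))_S$, so that $\sum_S\nu_SF(S)=1$. By the minimax theorem, it suffices to prove a lower bound on
\[
M=\max_\ell\sum_S\nu_SF_\ell(S)>0
\]
for every such $\nu$. We fix $\nu$ and call the sets with $\nu_S>0$ \emph{scenarios}.

The idea is as follows. If scenarios through a common element overlap heavily, then the optimal positions of one are useful to the others, and $M$ is large. Otherwise, a sparse random union of scenarios meets each scenario in many independent places. If $M$ is small, a further element then adds little to this union. Yet the union has small value, so the elements of an optimal solution must add a lot to it. Comparing the two statements gives $M^3=\Omega(1/n)$.

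We use the following notation.
\begin{itemize}
\item $\varepsilon=1/20$, $\beta=4M/\varepsilon$, and $\tau(S)=\varepsilon F(S)/(8M)$.
\item $m_e=\sum_S\nu_Sa^S_e$, so that $\sum_em_e=1$.
\item If $m_e>0$, then $\rho^S_e=a^S_e/m_e$, and $\pi_e(S)=\nu_S\rho^S_e$ is a distribution on scenarios. If $m_e=0$, then $\rho^S_e=0$.
\item The \emph{overlap} $\Lambda(e,S',S'')$ is the sum of $a^{S''}_u$ over all $u\in S'$ with $\rho^{S''}_u\ge\rho^{S''}_e$.
\item For $e\in S'$ with $m_e>0$,
\[
\kappa(S',e)=\frac{m_e\Pr_{S''\sim\pi_e}[\Lambda(e,S',S'')\le\beta F(S')]}{\beta F(S')}.
\]
\item $\lambda$ is a random labeling. Each $e$ with $m_e>0$ independently draws $S_e\sim\pi_e$ and takes $\lambda(e)=o^{S_e}(e)$. The other elements take position $1$.
\item Each scenario $S$ arrives according to its own Poisson process of rate $\nu_S$, and $U_t$ is the union of the arrivals in $[0,t]$.
\item $R$ is a uniformly random subset of $V$, and $W_t=U_t\cap R$. The processes, $R$ and the draws $S_e$ are independent.
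\item $D(S,e)=\E\big[\big(\Delta_{(e,o^S(e))}f(\lambda|_{W_{\tau(S)}\setminus\{e\}})\big)^+\big]$.
\end{itemize}
The next three lemmas refer to one experiment. Draw $e$ with probability $m_e$, then draw $S,S',S''$ independently from $\pi_e$, and put $a=a^S_e$ and $a'=a^{S'}_e$.

\begin{lemma}\label{lem:overlap}
$\E[a'/F(S')]\le M$, and $\E[\Lambda(e,S',S'')/F(S')]\le2M$.
\end{lemma}
\begin{lemma}\label{lem:large}
$\Pr[D(S,e)<a/2]\le\varepsilon$.
\end{lemma}
\begin{lemma}\label{lem:small}
$\E\big[\min\{1,\kappa(S',e)\tau(S)\}\,D(S,e)/a'\big]\le4M$.
\end{lemma}

Together they give the main upper bound.

\begin{theorem}\label{thm:cube}
Every nonnegative $k$-submodular function with $f(\0)=0$ has a random labeling of loss at most $\min\{k,\,256n^{1/3}\}$.
\end{theorem}

\section{Lower bounds}\label{sec:low}
\subsection{Deterministic labelings}
For $0<\delta\le1$ consider $f_\delta(\x)=\min\{1,|X_1|\}+\delta|X_2|$.

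\begin{theorem}\label{thm:detlow}
For $\delta=1/\sqrt n$, every deterministic labeling for $f_\delta$ has loss at least $\sqrt n$. The supremum over $f$ of the loss of the singleton rule is $n$.
\end{theorem}

Take $\delta<1$, unit costs and $B=n$. Then $\LAA$, as printed in~\cite{HPTH}, returns value $1$ on $f_\delta$, while the optimum is at least $\delta n$. So the ratio $1/19$ does not hold for that pseudocode. The analysis in~\cite{HPTH} treats the position as one of largest marginal gain, which was presumably intended. Our example does not concern that variant.

\subsection{Random labelings}
Let $n$ be sufficiently large and put
\[
t=\lceil32\ln n\rceil,\quad w=\Big\lfloor\Big(\frac n{288t}\Big)^{1/3}\Big\rfloor,\quad d=\min\{k,w\}.
\]
Put also $N=\lceil n/(tw)\rceil$ and $L=2tw$. For each $i\in[d]$ we partition $V$ into $N$ possibly empty \emph{blocks of type $i$}. The blocks are denoted $S_j$, $j\in[dN]$. For $J\subseteq[dN]$, let $\deg_J(e)$ count the $j\in J$ with $e\in S_j$, and let $\ov(J)=\sum_e(\deg_J(e)-1)^+$.

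\begin{lemma}\label{lem:blocks}
The partitions can be chosen so that every block has at most $L$ elements, and $\ov(J)\le t|J|/8$ whenever $|J|\le9w$.
\end{lemma}

Fix such partitions. A block of type $i$ \emph{traps} the pair $(e,i')$ if it contains $e$ and $i'\ne i$. We want the pairs trapped by one block to be worth at most $t$ together. Let $\mathrm{free}(\x,J)$ count the $e\in\supp(\x)$ for which no block of $J$ traps $(e,\x(e))$. With $\omega(p)=(p-1)^++(p-2)^+$, define
\begin{align}
\Phi(\x,J)&=t|J|-\sum_{e\in V}\omega(\deg_J(e))+\mathrm{free}(\x,J),\nonumber\\
f(\x)&=\min\Big\{L,\ \min_{|J|\le8w}\Phi(\x,J)\Big\}.\label{eq:hard}
\end{align}
The term $(p-2)^+$ accounts for the one block that may contain $e$ without trapping it.

\begin{lemma}\label{lem:hard}
The function~\eqref{eq:hard} is nonnegative, monotone and $k$-submodular, and $f(\0)=0$.
\end{lemma}

\begin{theorem}\label{thm:cubelow}
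Every random labeling for~\eqref{eq:hard} has loss at least $d/(1+2d/w)$. This is $\Omega(\min\{k,(n/\log n)^{1/3}\})$, and it is $(1-o(1))k$ when $k=o((n/\log n)^{1/3})$.
\end{theorem}

\subsection{Labelings found with few queries}
An algorithm with few queries is defeated by a single trapping block that it cannot find.

\begin{theorem}\label{thm:query}
Fix $n,k\ge2$ and $Q\ge1$. Suppose that a randomized algorithm always makes at most $Q$ queries and has loss at most $\alpha$ on every monotone $k$-submodular function. Then $\alpha=\Omega(\min\{k,\sqrt{n/\log(nQ)}\})$.
\end{theorem}

In particular, for $k\ge\sqrt n$, attaining the loss of Theorem~\ref{thm:cube} takes $2^{\Omega(n^{1/3})}$ queries.

\section{Conclusion}\label{sec:con}
Fixing positions before the knapsack is known costs a factor $\Theta(\sqrt n)$ for deterministic labelings. For large $k$, random labelings lower the exponent to exactly $1/3$, but it stays at $1/2$ when only polynomially many queries are allowed. The singleton rule is poor on its own. Mixed with one greedy pass, it is nearly optimal among efficient algorithms for $k\ge\sqrt n$.

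Two gaps remain: a factor $O(\log^{1/3}n)$ between Theorems~\ref{thm:cube} and~\ref{thm:cubelow}, and a factor $O(\log^{1/2}n)$ between Theorems~\ref{thm:lin} and~\ref{thm:query}. We also do not know the right exponent for random labelings of coverage functions, which are the objectives of influence maximization.

\newpage
\onecolumn
\section*{Appendix}
\subsection*{Proofs of the lemmas and theorems}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
Suppose the inequality holds for all $S$. Given $c$ and $B$, let $S$ be the support of an optimal solution. All subsets of $S$ are feasible, so $\opt(c,B)=F(S)$ and $\opt_\ell(c,B)\ge F_\ell(S)$.

Conversely, given $S$, take $B=n$, cost $1$ on $S$ and cost $n+1$ elsewhere. Then $\opt(c,B)=F(S)$ and $\opt_\ell(c,B)=F_\ell(S)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Let $\x$ attain $F(S)$, and extend it arbitrarily to a labeling $o^S$. Insert the pairs of $\x$ in any order and let $a^S_e$ be the marginal gain of $e$. Put $a^S_e=0$ outside $\supp(\x)$. The gains add up to $F(S)$. By orthant submodularity, $a^S_e$ is at least the gain of $e$ when it is inserted last, and that gain is nonnegative because $\x$ is optimal. If only the elements of $T\subseteq P_S$ are inserted, their gains do not decrease. Hence $f(o^S|_T)\ge a^S(T)$. For~\eqref{eq:agree}, take $T=\{e\in S'\cap P_S:\ell(e)=o^S(e)\}$.

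(b) Applying either $\sqcap$ or $\sqcup$ to $\y\sqcup\w$ and $\y\sqcup\w'$ gives $\y$. By~\eqref{eq:ksub} and subadditivity,
\[
2f(\y)\le f(\y\sqcup\w)+f(\y\sqcup\w')\le f(\y\sqcup\w)+f(\y)+f(\w').
\]

(c) Insert only the elements whose gain is positive. Their gains do not decrease, so the resulting $k$-set is worth at least the sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
Each of $\ell_1$ and $\ell_2$ takes $k$ queries per element, since the current values $f(\x_j)$ are known.

Fix $S\ne\emptyset$ and let $\sigma=\max_{e\in S}\sigma_e$, so that $\sigma\le F_{\ell_1}(S)$. Let $g_{e,j}$ be the largest marginal gain of $e$ on piece $j$ just before $e$ is processed. It is nonnegative by pairwise monotonicity. Let $g_e$ be its value for the piece drawn for $e$. The draw is uniform and independent of the past, so $\E[\sum_jg_{e,j}]=q\,\E[g_e]$.

Let $\x_1,\dots,\x_q$ be the pieces just after the last element of $S$ is processed. Because of the processing order, $\sum_jf(\x_j)\le n\sigma$. Let $\y_j$ be the restriction of $o^S$ to $P_S\setminus\supp(\x_j)$. Insert the pairs of $\x_j$ into $\y_j$ in their original order. When $(e,i)$ is inserted, any other position of $e$ would gain at most $g_e$, by orthant submodularity. So $(e,i)$ gains at least $-g_e$, by pairwise monotonicity. These values $g_e$ add up to $f(\x_j)$. Therefore
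\[
a^S(S\setminus\supp(\x_j))\le f(\y_j)\le f(\y_j\sqcup\x_j)+f(\x_j)\le2f(\x_j)+\sum_{e\in S}g_{e,j},
\]
where the last step is orthant submodularity. Each element of $S$ lies in exactly one piece. Summing over $j$ and taking expectations gives
\[
(q-1)F(S)\le2n\sigma+q\,\E\Big[\sum_{e\in S}g_e\Big].
\]
For each $j$ we have $\sum_{e\in S\cap\supp(\x_j)}g_e\le f(\x_j|_S)\le F_{\ell_2}(S)$. Hence $(q-1)F(S)\le2nF_{\ell_1}(S)+q^2\,\E[F_{\ell_2}(S)]$. By Lemma~\ref{lem:eq}, the loss is at most
\[
\frac{2n+q^2}{q-1}=\frac{2n}{q-1}+q+1+\frac1{q-1}\le2\sqrt{2n}+4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\x,\x'$ be the pieces of the phase. First let $\z$ be a $k$-set supported in $W$ with $f((e,\z(e)))\ge\theta$ for all $e\in\supp(\z)$. Put $\gamma=\theta r/\max\{r,|\x|\}$. Then $\gamma\le\theta$ and $\gamma|\x|\le\theta r$. The function
\[
g(T)=f((\z\sqcup\x)|_T)-\gamma\,|T\cap\supp(\x)|
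\]
is submodular. By~\eqref{eq:spread}, it is nonnegative on subsets of $\supp(\x)$.

For $e\in\supp(\z)$, the $k$-set $\x\sqcup(e,\z(e))$ is not $\theta$-spread, because the inner loop stopped. It satisfies the singleton condition, so some set violates~\eqref{eq:spread}. The rate required of this larger $k$-set is at most $\gamma$, so the violating set contains $e$. Thus there is $A_e\subseteq\supp(\x)$ with $g(A_e\cup\{e\})<\gamma$.

Form the union of the sets $A_e\cup\{e\}$ one at a time. Each new set meets the previous union inside $\supp(\x)$, where $g\ge0$. By submodularity, $g$ increases by at most $\gamma$ at each step. With $A=\bigcup_eA_e$ we obtain
\[
f(\z\sqcup\x|_A)\le\gamma|\z|+\gamma|A|\le\theta(|\z|+r).
\]
In the same way, $f(\z\sqcup\x'|_{A'})\le\theta(|\z|+r)$ for some $A'\subseteq\supp(\x')$. The supports of $\z,\x,\x'$ are pairwise disjoint. So~\eqref{eq:ksub} and $f\ge0$ give
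\[
f(\z)\le f(\z\sqcup\x|_A)+f(\z\sqcup\x'|_{A'})\le2\theta(|\z|+r).
\]
An arbitrary $k$-set supported in $T$ consists of such a $\z$ and of pairs with singleton value below $\theta$. Each of the latter adds less than $\theta$, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
A single pair of value at least $\theta$ is $\theta$-spread, so each phase labels an element. The condition of the inner loop therefore succeeds at most $n$ times and fails at most $2n$ times. Each evaluation tests at most $nk$ pairs.

At the start of a phase with threshold $\theta$, every $T\subseteq W$ satisfies $F(T)\le4\theta(|T|+r)$. Indeed, either $\theta$ is half the previous threshold and Lemma~\ref{lem:phase} applies, or $\sigma_e\le\theta$ for all $e\in W$.

Fix $S$ and put $\varphi=F_\ell(S)$. Let $p$ range over the phases that label some element of $S$. Let $S_p$ be the part of $S$ labeled in phase $p$, and let $\theta_p$ be the threshold. Elements with $\sigma_e=0$ contribute nothing, so subadditivity gives
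\[
F(S)\le4\sum_p\theta_p|S_p|+4r\sum_p\theta_p.
\]
The singleton condition gives $\theta_p\le\varphi$. The thresholds at least halve from phase to phase, so $\sum_p\theta_p\le2\varphi$.

Now let $\x$ be a piece of phase $p$. If $|\x|\ge r$, then~\eqref{eq:spread} gives $\theta_p|S\cap\supp(\x)|\le\varphi|\x|/r$. The pieces are disjoint, so these terms add up to at most $\varphi n/r$. If $|\x|<r$, then $\theta_p|S\cap\supp(\x)|\le\theta_pr$. There are two pieces per phase, so these terms add up to at most $4r\varphi$. Altogether,
\[
F(S)\le4(n/r+6r)\varphi=8\sqrt{6n}\,\varphi.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
The pair $(S',e)$ has probability $\nu_{S'}a^{S'}_e$, so $S'$ has probability $\nu_{S'}F(S')$. Hence every labeling $\ell$, and every random labeling independent of the experiment, satisfies
\begin{equation}\label{eq:M}
\E[F_\ell(S')/F(S')]\le M.
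\end{equation}
For the singleton rule, $a'\le\sigma_e\le F_\ell(S')$. This proves the first claim.

For the second, give each scenario $T$ an independent exponential variable $\xi_T$ of rate $\nu_T$. For $u$ with $m_u>0$, let $C(u)$ be the scenario that minimizes $\xi_T/\rho^T_u$ among those with $\rho^T_u>0$, and set $\ell(u)=o^{C(u)}(u)$. Label the other elements arbitrarily.

Fix $e$, $u$ and $T$ with $\rho^T_u\ge\rho^T_e>0$. Put $b_{T'}=\max\{\rho^{T'}_e/\rho^T_e,\ \rho^{T'}_u/\rho^T_u\}$, so that $b_T=1$. Up to a null event, $C(e)=C(u)=T$ means that $\xi_{T'}>b_{T'}\xi_T$ for all $T'\ne T$. Since $\sum_{T'}\nu_{T'}\rho^{T'}_e=\sum_{T'}\nu_{T'}\rho^{T'}_u=1$,
\[
\Pr[C(e)=C(u)=T]=\frac{\nu_T}{\sum_{T'}\nu_{T'}b_{T'}}\ge\frac{\nu_T}{1/\rho^T_e+1/\rho^T_u}\ge\frac{\pi_e(T)}2.
\]
Now fix $e$ and $S'$. By~\eqref{eq:agree}, $F_\ell(S')$ is at least the sum of $a^{C(e)}_u$ over $u\in S'$ with $C(u)=C(e)$. So
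\[
\E_\ell[F_\ell(S')]\ge\frac12\sum_T\pi_e(T)\,\Lambda(e,S',T).
\]
Divide by $F(S')$, average over $(S',e)$, and apply~\eqref{eq:M}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Fix a scenario $S$. Put $\tau=\tau(S)$ and $T_S=\{e\in P_S:D(S,e)<a^S_e/2\}$. Let $\lambda'$ be obtained from $\lambda$ by shifting every position cyclically by one. Put
\[
\y=o^S|_{T_S\setminus R},\qquad\w=\lambda|_{W_\tau},\qquad\w'=\lambda'|_{W_\tau}.
\]
Since $W_\tau\subseteq R$, Lemma~\ref{lem:basic}(a),(b) and orthant submodularity give
\begin{equation}\label{eq:target}
a^S(T_S\setminus R)\le f(\y)\le f(\w')+f(\w)+\sum_{e\in T_S}\one[e\notin R]\,\big(\Delta_{(e,o^S(e))}f(\lambda|_{W_\tau\setminus\{e\}})\big)^+.
\end{equation}
By subadditivity, $f(\w)$ is at most the sum of $F_\lambda(T)$ over the arrivals $T$ in $[0,\tau]$. The arrivals are independent of $\lambda$, so $\E[f(\w)]\le\tau M$. Likewise $\E[f(\w')]\le\tau M$. The event $e\notin R$ has probability $1/2$ and is independent of $\lambda|_{W_\tau\setminus\{e\}}$. Taking expectations in~\eqref{eq:target},
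\[
\tfrac12a^S(T_S)\le2\tau M+\tfrac12\sum_{e\in T_S}D(S,e)\le2\tau M+\tfrac14a^S(T_S).
\]
Thus $a^S(T_S)\le8\tau M=\varepsilon F(S)$. The probability in the lemma equals $\sum_S\nu_Sa^S(T_S)$, which is at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Fix a scenario $S'$. For a scenario $T$, let
\[
H_T=\{e\in S'\cap P_T:\Lambda(e,S',T)\le\beta F(S')\}.
\]
If $H_T\ne\emptyset$ and $e$ minimizes $\rho^T_e$ over $H_T$, then $a^T(H_T)\le\Lambda(e,S',T)\le\beta F(S')$. We may therefore let each arrival of $T$ independently \emph{mark at most one} element, choosing $e\in H_T$ with probability $a^T_e/(\beta F(S'))$.

By the splitting property of Poisson processes, the marks of distinct elements form independent Poisson processes. Elements with $m_e=0$ are never marked. Any other $e\in S'$ is marked at rate
\[
\sum_{T:\,e\in H_T}\frac{\nu_Ta^T_e}{\beta F(S')}=\kappa(S',e).
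\]
Let $Z_t$ be the set of elements of $S'\cap R$ marked by time $t$. An arrival marks only its own elements, so $Z_t\subseteq W_t$. For fixed $t$, the events $e\in Z_t$ are independent, and
\[
\Pr[e\in Z_t]=\tfrac12\big(1-\exp(-\kappa(S',e)t)\big)\ge\tfrac14\min\{1,\kappa(S',e)t\}.
\]

Condition on all the draws $S_e$. This fixes $\lambda$ and the times $t_e=\tau(S_e)$. Order the marked elements of $S'\cap R$ by their first marks, which are almost surely distinct. If $e\in Z_{t_e}$, then its predecessors lie in $Z_{t_e}\setminus\{e\}$. Lemma~\ref{lem:basic}(c) and orthant submodularity give
\[
F_\lambda(S')\ge\sum_{e\in P_{S'}}\one[e\in Z_{t_e}]\,\big(\Delta_{(e,\lambda(e))}f(\lambda|_{Z_{t_e}\setminus\{e\}})\big)^+.
\]
The two factors of each term are independent, so its expectation is the product of theirs. In the second expectation we then replace $Z_{t_e}$ by its superset $W_{t_e}$, which does not increase the gain.

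Next, average over the draws. The restriction of $\lambda$ to $V\setminus\{e\}$ is independent of $S_e$, so
\[
\E[F_\lambda(S')]\ge\frac14\sum_{e\in P_{S'}}\sum_S\pi_e(S)\min\{1,\kappa(S',e)\tau(S)\}\,D(S,e).
\]
Multiply by $\nu_{S'}$ and sum over $S'$. The left side is at most $M$. Since $(S',e)$ has probability $\nu_{S'}a^{S'}_e$, the right side is a quarter of the expectation in the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cube}]
A uniformly random labeling agrees with $o^S$ at each element with probability $1/k$. By~\eqref{eq:agree}, its loss is at most $k$.

It remains to show that $M\ge1/(256n^{1/3})$. In the experiment, each of the following five events fails with probability at most $\varepsilon$.
\begin{enumerate}
\item $D(S,e)\ge a/2$. This is Lemma~\ref{lem:large}.
\item $m_e\ge\varepsilon/n$. The elements that violate this have total probability at most $\varepsilon$.
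\item $a\ge\varepsilon F(S)/n$. Given $S$, the element $e$ has probability $a^S_e/F(S)$, so the same argument applies.
\item $a'\le MF(S')/\varepsilon$. This follows from Lemma~\ref{lem:overlap} and Markov's inequality.
\item $\kappa(S',e)\ge m_e/(2\beta F(S'))$. Lemma~\ref{lem:overlap} gives $\Pr[\Lambda>\beta F(S')]\le2M/\beta=\varepsilon/2$. So the conditional probability of $\Lambda>\beta F(S')$, given $(S',e)$, exceeds $1/2$ with probability at most $\varepsilon$.
\end{enumerate}
Moreover, $S$ and $S'$ are exchangeable given $e$, so $aF(S)\ge a'F(S')$ with probability at least $1/2$. All six events hold together with probability at least $1/2-5\varepsilon=1/4$. When they do, events 2 and 5 give
\[
\kappa(S',e)\,\tau(S)\,\frac a{a'}\ge\frac{\varepsilon m_e}{8MF(S')}\cdot\frac{\varepsilon F(S)}{8M}\cdot\frac a{a'}\ge\frac{\varepsilon^3}{64nM^2},
\]
and events 3 and 4 give
\[
\Big(\frac a{a'}\Big)^2=\frac{aF(S)}{a'F(S')}\cdot\frac a{F(S)}\cdot\frac{F(S')}{a'}\ge\frac{\varepsilon^2}{nM}.
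\]
The random variable in Lemma~\ref{lem:small} is nonnegative. Using event 1, we conclude that
\[
4M\ge\frac14\cdot\frac12\min\Big\{\frac\varepsilon{\sqrt{nM}},\ \frac{\varepsilon^3}{64nM^2}\Big\}.
\]
Hence $M^3\ge\varepsilon^2/(1024n)$ or $M^3\ge\varepsilon^3/(2048n)$. In both cases $M\ge\varepsilon/(2048n)^{1/3}>1/(256n^{1/3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:detlow}]
The function $f_\delta$ is monotone and orthant submodular, hence $k$-submodular. If $\ell(e)\ne1$ for some $e$, then $F_\ell(\{e\})\le\delta$ while $F(\{e\})=1$. Otherwise $F_\ell(V)=1$ while $F(V)\ge\delta n$. The loss is therefore at least $\min\{1/\delta,\delta n\}$, which equals $\sqrt n$ for $\delta=1/\sqrt n$.

For $\delta<1$ the singleton rule chooses position $1$ everywhere and loses at least $\delta n$. Now let $\delta\to1$. The rule never loses more than $n$, because $F(S)\le\sum_{e\in S}\sigma_e$.
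\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
For each element and each type, choose a block independently and uniformly. There are $dN\le2n/t\le n$ blocks, each of expected size at most $tw$. By the Chernoff bound, a given block has more than $L=2tw$ elements with probability at most $\exp(-tw/3)\le n^{-10}$.

Fix $J$ with $|J|=q$, where $1\le q\le9w$. The variables $\deg_J(e)$ are independent. Each is a sum of independent Bernoulli variables with total mean $\mu=q/N\le9tw^2/n\le1/32$. So $\Pr[\deg_J(e)\ge p]\le\mu^p/p!$, and
\[
\E\big[\exp((\deg_J(e)-1)^+)\big]\le1+\sum_{p\ge2}\frac{\exp(p-1)\,\mu^p}{p!}\le1+2\mu^2.
\]
Since $288tw^3\le n$, we have $2n\mu^2\le18qt^2w^3/n\le tq/16$. Thus $\E[\exp(\ov(J))]\le\exp(tq/16)$, and Markov's inequality gives
\[
\Pr[\ov(J)>tq/8]\le\exp(-tq/16)\le n^{-2q}.
\]
There are at most $n^q$ sets $J$ of size $q$. The total failure probability is at most $n^{-9}+\sum_{q\ge1}n^{-q}<1$.
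\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Since $\omega(p)\le2(p-1)^+$, Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:phi}
\Phi(\x,J)\ge\tfrac34t|J|+\mathrm{free}(\x,J)\qquad\text{for }|J|\le8w.
\end{equation}
Hence $f\ge0$, and $J=\emptyset$ shows that $f(\0)=0$. Each $\Phi(\cdot,J)$ is monotone, so $f$ is monotone and in particular pairwise monotone. It remains to prove orthant submodularity.

Fix a labeling $\ell$. We first show that $\Phi(\ell|_T,J)$ is jointly submodular in $(T,J)$, as a set function on the disjoint union of $V$ and $[dN]$. The term $t|J|$ is modular. The rest is a sum over elements $e$ of the terms
\[
-\omega(u+v)+z\,\one[v=0].
\]
Here $z=\one[e\in T]$, the number $v$ counts the blocks of $J$ that trap $(e,\ell(e))$, and $u$ counts the blocks of $J$ that contain $e$ without trapping this pair. At most one block is of the second kind, so $u\in\{0,1\}$.

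Put $\omega''(p)=\omega(p+2)-2\omega(p+1)+\omega(p)$. This equals $1$ for $p\in\{0,1\}$ and $0$ otherwise. The mixed second differences of the term of $e$ are as follows.
\begin{itemize}
\item Adding $e$ and the non-trapping block: $0$.
\item Adding $e$ and a trapping block: $-\one[v=0]$.
\item Adding the non-trapping block and a trapping block: $-\omega''(v)$.
\item Adding two trapping blocks: $z\,\one[v=0]-\omega''(u+v)$.
\end{itemize}
All of them are nonpositive, the last because $\omega''(u)=1$. Every other mixed difference is zero. This proves joint submodularity.

Now let $g(T)=f(\ell|_T)$ and take $X,Y\subseteq V$. If $g(X)=L$, then $g(X\cup Y)\le g(X)$ and $g(X\cap Y)\le g(Y)$, so the submodular inequality holds. The case $g(Y)=L$ is symmetric. Otherwise, let $J$ and $J'$ attain the inner minimum in~\eqref{eq:hard} for $X$ and $Y$. By~\eqref{eq:phi}, both have size less than $8w/3$, so $|J\cup J'|\le8w$. Therefore
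\[
g(X)+g(Y)\ge\Phi(\ell|_{X\cup Y},J\cup J')+\Phi(\ell|_{X\cap Y},J\cap J')\ge g(X\cup Y)+g(X\cap Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cubelow}]
Let $S_j$ have type $i$, and let $\x$ put all of $S_j$ in position $i$. Take $J$ with $1\le|J|\le8w$. If a block of $J$ traps a pair $(e,i)$ of $\x$, then $e$ lies in $S_j$ and in a block of $J\setminus\{j\}$. The number of such elements is at most
\[
\ov(J\cup\{j\})\le t(|J|+1)/8\le t|J|/4.
\]
By~\eqref{eq:phi}, $\Phi(\x,J)\ge|S_j|$. The same holds for $J=\emptyset$. As $|S_j|\le L$, we get $F(S_j)\ge|S_j|$, and so $\sum_jF(S_j)\ge nd$.

On the other hand, every labeling $\ell$ satisfies
\[
F_\ell(S_j)=f(\ell|_{S_j})\le\Phi(\ell|_{S_j},\{j\})=t+|\{e\in S_j:\ell(e)=i\}|.
\]
Each element is counted on the right for at most one block. Since $N\le2n/(tw)$,
\[
\sum_jF_\ell(S_j)\le tdN+n\le n(1+2d/w).
\]
The same bound holds in expectation for a random labeling. By Lemma~\ref{lem:eq}, its loss is at least $d/(1+2d/w)\ge d/3$. The asymptotic statements follow from $w=\Theta((n/\log n)^{1/3})$.
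\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}]
In this proof put $t=\lceil\log_2(nQ)\rceil$. If $t>n/6$, the claim follows from $\alpha\ge1$. Otherwise put $L=\lfloor\sqrt{nt/6}\rfloor$, so that $1\le L\le n$. Let $S$ contain each element independently with probability $L/n$, and let $o$ be an independent uniformly random labeling. Let $b(\x)$ count the $e\in S\cap\supp(\x)$ with $\x(e)\ne o(e)$. Define
\[
h(\x)=\min\{L,|\x|\},\qquad f(\x)=\min\big\{L,\ |\x|-b(\x)+\min\{b(\x),t\}\big\}.
\]
Within each labeling, both are rank functions of truncated partition matroids. So both are monotone and $k$-submodular. Clearly $f\le h$.

Fix a query $\x$ and a set $X\subseteq\supp(\x)$ of size $h(\x)$. If $|X\cap S|\le t$, then $f(\x)\ge f(\x|_X)=|X|$, so $f(\x)=h(\x)$. The mean of $|X\cap S|$ is at most $L^2/n\le t/6$. Hence
\[
\Pr[f(\x)\ne h(\x)]\le\frac{(t/6)^t}{t!}\le2^{-t}\le\frac1{nQ}.
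\]
Fix the coins of the algorithm, and let $\ell_0$ be its output on $h$. Its queries on $h$ do not depend on $(S,o)$. So with probability at least $1-1/n$, its output $\ell$ on $f$ equals $\ell_0$. We have $F_{\ell_0}(S)\le t+|\{e\in S:\ell_0(e)=o(e)\}|$, and always $F_\ell(S)\le L$. Averaging over $S$, $o$ and the coins,
\[
\E[F_\ell(S)]\le t+L/k+L/n\le2t+L/k.
\]
On the other hand, $F(S)\ge f(o|_S)=\min\{L,|S|\}$. The size $|S|$ has mean $L$ and variance at most $L$, so
\[
\E[F(S)]\ge L-\tfrac12\E\big[\,\big||S|-L\big|\,\big]\ge L-\tfrac12\sqrt L\ge L/2.
\]
Apply Lemma~\ref{lem:eq} for each outcome $(S,o)$ and average. This gives $L/2\le\alpha(2t+L/k)$. Hence $\alpha\ge\frac16\min\{k,L/t\}$, and $L/t=\Omega(\sqrt{n/t})$.
\end{proof}
\end{document}
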